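# Mean-value theorems between two convex sets for a quasiconvex function with generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki and Kuroiwa proved a mean-value theorem between two points for the Q-subdifferential of a continuous quasiconvex function. Their generator is differentiable, and is either finite or compactly indexed with jointly continuous derivative. We replace the two points by two convex sets $A$ and $B$, and we weaken the latter assumptions to the max formula for the directional derivative. If $A$ and $B$ are compact and lie in a Baire subspace of the underlying locally convex space, we obtain a Q-subgradient $z^*$ at an intermediate point such that $\min_B f-\max_A f=\min_B z^*-\max_A z^*$. If $A$ and $B$ are only bounded and $B$ is sequentially complete, we obtain the corresponding inequality up to an arbitrarily small error, with the infimum of $f$ taken over small neighborhoods of $B$. For quasiconvex functions, this removes compactness from the two-set inequality of Clarke and Ledyaev. In Banach spaces, we also show that the max formula is necessary when the Q-subdifferential has nonempty values and $f$ is one-sidedly strictly differentiable along lines.

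*Keywords:* quasiconvex function, generator, Q-subdifferential, mean-value theorem, Clarke–Ledyaev inequality

## 1. Introduction

For a continuous convex function, and more generally for a locally Lipschitz function, an increment $f(y)-f(x)$ can be written as $\langle z^*,y-x\rangle$, where $z^*$ is a subgradient at a point between $x$ and $y$; see [3]. Clarke and Ledyaev [4] found that one subgradient can control many increments at once. Let $f$ be locally Lipschitz on a Banach space, and let $A$ and $B$ be closed bounded convex sets, one of which is compact. Their theorem provides a Clarke subgradient $z^*$ at a point of $\mathrm{co}(A\cup B)$ such that, up to an arbitrarily small error,

$$\langle z^*,b-a\rangle\ \ge\ \inf_B f-\sup_A f\qquad\text{for all }a\in A,\ b\in B. \tag{1}$$

The proof uses a fixed point theorem. An equivalent duality theorem in $\mathbb R^n$ was given by Lewis and Ralph [11], and the case of a singleton $A$ has been extended to lower semicontinuous functions [1, 5, 9]. Hamamdjiev and Ivanov [8] treated two noncompact sets. However, they estimate $\inf_B z^*-\inf_A z^*$ at a point near $\mathrm{co}(A\cup B)$, and this does not bound all the numbers $\langle z^*,b-a\rangle$.

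For quasiconvex functions, Suzuki and Kuroiwa introduced the Q-subdifferential $\partial_Gf$ in [16] and proved a mean-value theorem for it in [17]. Their theorem, recalled as Theorem 1 below, compares two points. It requires either a finite generator, or a Banach space and a compactly indexed generator with jointly continuous derivative.

We improve both the assumption and the conclusion of that theorem. Let $f$ be a continuous quasiconvex function on a locally convex space with a differentiable generator $G$. Our assumption is the *max formula*: $\partial_Gf(z)$ is nonempty and weak$^*$-compact, and its support function is the directional derivative of $f$ at $z$. It involves no topology on the index set and no continuity of derivatives. Under this assumption we prove the following.

- If $A$ and $B$ are compact convex sets in a Baire subspace, for instance in a Banach space or in a finite-dimensional subspace, then
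$$\min_Bf-\max_Af=\min_{a\in A,\ b\in B}\langle z^*,b-a\rangle$$
for a Q-subgradient $z^*$ at an intermediate point (Theorem 3). The case of two singletons contains Theorem 1.
- If $A$ and $B$ are bounded convex sets and $B$ is sequentially complete, then (1) holds up to an arbitrarily small error, with $\inf_Bf$ replaced by the limit of the infima over neighborhoods of $B$ (Theorem 2). Neither compactness nor weak compactness is needed, and $f$ need not be locally Lipschitz.

Theorem 2 also applies to the Clarke subdifferential of any locally Lipschitz quasiconvex function on a Banach space, and it is false without quasiconvexity. Its proof uses no fixed point theorem. Instead, we use the fact that subgradients of a quasiconvex function are normal to its level sets.

Section 2 contains notation and the max formula. We prove the inequality in Section 3 and the equality in Section 4. In Section 5, we examine to what extent the max formula is necessary.

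## 2. Preliminaries

Throughout, $X$ is a real locally convex Hausdorff space with dual $X^*$. Unless stated otherwise, $f:X\to\mathbb R$ is continuous and quasiconvex, so that its level sets $\{f\le\lambda\}$ are closed and convex. For nonempty convex sets $A,B\subset X$, put

$$[A,B]=\bigcup_{0\le t\le1}\big((1-t)A+tB\big),\qquad (A,B)=\bigcup_{0<t<1}\big((1-t)A+tB\big).$$

Both sets are convex, and $(1-\theta)(A,B)+\theta[A,B]\subset(A,B)$ for $0\le\theta<1$. We also put

$$H(z^*)=\inf\{\langle z^*,b-a\rangle\mid a\in A,\ b\in B\},\qquad f^-(z;d)=\liminf_{h\downarrow0}\frac{f(z+hd)-f(z)}h.$$

When the last lower limit is a limit, we write $f'(z;d)$.

We use the minimax theorem [15] in the following form. Let $C\subset X^*$ be nonempty, convex and weak$^*$-compact, and let $D\subset X$ be nonempty and convex. If $\max_{z^*\in C}\langle z^*,d\rangle\ge\gamma$ for every $d\in D$, then some $z^*\in C$ satisfies $\langle z^*,d\rangle\ge\gamma$ for every $d\in D$.

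Lower semicontinuous quasiconvex functions are suprema of non-decreasing functions of continuous linear functionals [13, 14]. This leads to the following notions.

**Definition 1.** [16, 17] A family $G=\{(k_i,w_i)\mid i\in I\}$ is a *differentiable generator* of $f$ if each $k_i:\mathbb R\to\mathbb R$ is non-decreasing and differentiable, $w_i\in X^*$, and $f=\sup_{i\in I}k_i\circ w_i$. The *Q-subdifferential* of $f$ at $z$ is the weak$^*$-closed convex hull

$$\partial_Gf(z)=\mathrm{cl\,co}\{k_i'(\langle w_i,z\rangle)w_i\mid i\in I(z)\},\qquad I(z)=\{i\in I\mid k_i(\langle w_i,z\rangle)=f(z)\}.$$

For $i\in I(z)$, the function $k_i\circ w_i$ touches $f$ from below at $z$. Hence

$$\langle z^*,d\rangle\le f^-(z;d)\qquad\text{for all }z^*\in\partial_Gf(z),\ d\in X, \tag{2}$$

and by quasiconvexity,

$$f(y)\le f(z),\ \ z^*\in\partial_Gf(z)\quad\Longrightarrow\quad\langle z^*,y-z\rangle\le0. \tag{3}$$

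The theorem that we improve is the following.

**Theorem 1.** [17, Theorem 4] *Let $G$ be a differentiable generator of $f$ which satisfies one of these conditions:*

(i) *$I$ is finite;*

(ii) *$X$ is a Banach space, $I$ is a compact space, $(i,x)\mapsto k_i(\langle w_i,x\rangle)$ is upper semicontinuous, and $(i,x)\mapsto k_i'(\langle w_i,x\rangle)w_i$ is continuous into the weak$^*$ topology.*

*Then for all $x\ne y$ there are $z\in(x,y)$ and $z^*\in\partial_Gf(z)$ with $f(y)-f(x)=\langle z^*,y-x\rangle$.*

**Definition 2.** A differentiable generator $G$ of $f$ satisfies the *max formula* if, for every $z\in X$, the set $\partial_Gf(z)$ is nonempty and weak$^*$-compact, and

$$f'(z;d)=\max_{z^*\in\partial_Gf(z)}\langle z^*,d\rangle\qquad\text{for all }d\in X.$$

The next proposition is a form of Danskin's theorem [7].

**Proposition 1.** *Each of the conditions* (i) *and* (ii) *of Theorem 1 implies the max formula.*

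**Proof.** Under (i), this is the elementary rule for a maximum of finitely many differentiable functions.

Assume (ii), and put $\varphi_i=k_i\circ w_i$. By upper semicontinuity, every $I(z)$ is nonempty and compact. The set $\{\varphi_i'(z)\mid i\in I(z)\}$ is therefore weak$^*$-compact, hence norm bounded, and so $\partial_Gf(z)$ is weak$^*$-compact.

Let $h_n\downarrow0$ realize the upper limit of the difference quotients of $f$ at $z$ in the direction $d$, and choose $i_n\in I(z+h_nd)$. For some $\theta_n\in(0,h_n)$,

$$\frac{f(z+h_nd)-f(z)}{h_n}\le\frac{\varphi_{i_n}(z+h_nd)-\varphi_{i_n}(z)}{h_n}=\langle\varphi_{i_n}'(z+\theta_nd),d\rangle .$$

A subnet of $(i_n)$ converges to some $i$, and $i\in I(z)$ by upper semicontinuity. The upper limit is thus at most $\langle\varphi_i'(z),d\rangle$. Together with (2), this proves the formula. ∎

The max formula also holds for every continuous convex function with the basic generator of [16], since $\partial_Gf$ is then the usual subdifferential. By (2), it holds whenever $f$ is Gâteaux differentiable and all the sets $I(z)$ are nonempty. It can hold even when no generator of $f$ satisfies (i) or (ii).

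**Example 1.** Let $k:\mathbb R\to\mathbb R$ be differentiable and strictly increasing, with $k'$ unbounded near $1$. Let $f(x)=k(\|x\|)$ on the Euclidean plane and $G=\{(k,w)\mid\|w\|=1\}$. Then $\partial_Gf(z)=\{f'(z)\}$ for $z\neq0$, and $\partial_Gf(0)$ is the disc with center $0$ and radius $k'(0)$. So the max formula holds. A finite generator would make the level sets polyhedral, and a generator as in (ii) would make $f$ locally Lipschitz. Neither is the case.

## 3. Mean-value inequality without compactness

In this section, we prove an inequality of the type (1) without assuming compactness of either set. Only two properties of the subdifferential are needed.

**Definition 3.** A map $T$ from $X$ to the nonempty convex weak$^*$-compact subsets of $X^*$ is *admissible* for $f$ if, for all $y,z,d\in X$,

(T1) $f^-(z;d)\le\max_{z^*\in T(z)}\langle z^*,d\rangle$;

(T2) $f(y)<f(z)$ and $z^*\in T(z)$ imply $\langle z^*,y-z\rangle\le0$.

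Under the max formula, $\partial_Gf$ is admissible by (3). The Gâteaux derivative is admissible if it exists everywhere.

If $X$ is a Banach space and $f$ is locally Lipschitz, the Clarke subdifferential is admissible as well. Its support function is the Clarke derivative $f^\circ(z;\cdot)$, which gives (T1). If $f(y)<f(z)$, then $f(z'+y-z)<f(z')$ for $z'$ near $z$, so quasiconvexity gives $f^\circ(z;y-z)\le0$. This is (T2).

In Lemmas 1–4, $T$ is admissible, $A$ is nonempty and convex with $\sup_Af<\infty$, and $B$ is nonempty, bounded, convex and sequentially complete. For $t\in[0,1]$ and $x\in X$, define

$$Z_t(x)=(1-t)x+tB,\qquad m(t,x)=\inf_{Z_t(x)}f,\qquad v(t)=\sup_{a\in A}m(t,a).$$

Then $v(0)=\sup_Af$ and $v(1)=\inf_Bf$. By quasiconvexity, $v(t)<\infty$ for all $t$. The value $-\infty$ is allowed.

The first lemma is a variant of the mean-value inequality between a point and a set, in which the value $f(z)$ is prescribed. The ordering argument is of Bishop–Phelps and Brezis–Browder type; compare [1, 2, 9].

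**Lemma 1.** *Let $x\in X$ and $0\le t_0<t_1<1$, and let $\ell:\mathbb R\to\mathbb R$ be affine with slope $c$. Assume that $m(t_0,x)<\ell(t_0)$ and that $f>\ell(t_1)$ on $Z_{t_1}(x)$. Then there are $t\in(t_0,t_1)$, $z\in Z_t(x)$ and $z^*\in T(z)$ such that*

$$f(z)=\ell(t)\qquad\text{and}\qquad\langle z^*,b-z\rangle\ge c(1-t)\quad\text{for all }b\in B.$$

**Proof.** On $[0,1)\times X$, write $(t,z)\preceq(t',z')$ if $(t',z')=(1-\theta)(t,z)+\theta(1,b)$ for some $\theta\in[0,1)$ and $b\in B$. Equivalently, $t\le t'$ and

$$\frac{z'}{1-t'}-\frac z{1-t}\in\Big(\frac1{1-t'}-\frac1{1-t}\Big)B .$$

This relation is reflexive and transitive, and $z\in Z_t(x)$ means that $(0,x)\preceq(t,z)$. Choose $z_0\in Z_{t_0}(x)$ with $f(z_0)<\ell(t_0)$, and let

$$E=\{(t,z)\mid (t_0,z_0)\preceq(t,z),\ t\le t_1,\ f(z)\le\ell(t)\}.$$

Starting from $s_0=t_0$, choose $(s_{n+1},z_{n+1})\in E$ with $(s_n,z_n)\preceq(s_{n+1},z_{n+1})$ and

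$$s_{n+1}\ge\sup\{t'\mid(s_n,z_n)\preceq(t',z')\in E\}-\frac1{n+1}. \tag{4}$$

Put $t=\lim s_n$, $\kappa_n=1/(1-s_n)$ and $\kappa=1/(1-t)$. There are $b_n\in B$ with

$$\kappa_{n+1}z_{n+1}-\kappa_nz_n=(\kappa_{n+1}-\kappa_n)b_n.$$

The series $\sum_{j\ge n}(\kappa_{j+1}-\kappa_j)b_j$ converges to a point of $(\kappa-\kappa_n)B$. Indeed, if $\kappa>\kappa_n$, its partial sums divided by their total weights eventually form a Cauchy sequence in $B$. Consequently $z_n$ converges to a point $z$, and $(s_n,z_n)\preceq(t,z)$ for every $n$.

By continuity, $(t,z)\in E$. Since $z\in Z_t(x)$ and $f>\ell(t_1)$ on $Z_{t_1}(x)$, we have $t<t_1$. By (4), no $(t',z')\in E$ with $(t,z)\preceq(t',z')$ has $t'>t$. Thus, for all $b\in B$ and all small $\theta>0$,

$$f(z+\theta(b-z))>\ell(t)+c\,\theta(1-t).$$

Letting $\theta\downarrow0$, we get $f(z)=\ell(t)$. In particular $(t,z)\ne(t_0,z_0)$, so $t>t_0$. We also get $f^-(z;b-z)\ge c(1-t)$ for all $b\in B$. Now (T1) and the minimax theorem give $z^*$. ∎

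The next lemma passes from the directions $b-z$ to all the directions $b-a$. It takes the place of the fixed point argument.

**Lemma 2.** *Let $\tau\in[0,1)$.*

(i) *Let $z\in X$ and $z^*\in X^*$ satisfy $\langle z^*,b-z\rangle\ge\gamma$ for all $b\in B$. Assume that for each $a\in A$ there is $y_a\in Z_\tau(a)$ with $\langle z^*,y_a-z\rangle\le0$. Then $H(z^*)\ge\gamma/(1-\tau)$. Such points $y_a$ exist if $z^*\in T(z)$ and $v(\tau)<f(z)$.*

(ii) *Let $0\le t_0<t_1<1$, and let $\ell$ be affine with slope $c$ and*

$$v(t_0)<\ell(t_0),\qquad\ell(t_1)<v(t_1),\qquad v(\tau)<\min\{\ell(t_0),\ell(t_1)\}.$$

*Then there are $t\in(t_0,t_1)$, $z\in(A,B)$ and $z^*\in T(z)$ with $H(z^*)\ge c(1-t)/(1-\tau)$.*

**Proof.** (i) Write $y_a=(1-\tau)a+\tau b_a$ with $b_a\in B$. For $b\in B$,

$$(1-\tau)(b-a)=\big((1-\tau)b+\tau b_a-z\big)-(y_a-z).$$

Since $(1-\tau)b+\tau b_a\in B$, applying $z^*$ gives the estimate. The last assertion follows from (T2).

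(ii) Choose $a\in A$ with $m(t_1,a)>\ell(t_1)$ and apply Lemma 1 with $x=a$. The point $z$ obtained satisfies $f(z)=\ell(t)>v(\tau)$, so (i) applies. ∎

**Lemma 3.** *Let $r\in\mathbb R$ and $0\le p<q<1$, and assume that $v(q)>v(p)+r(q-p)$. Then at least one of the following holds:*

(a) *there are $z\in(A,B)$ and $z^*\in T(z)$ with $H(z^*)>r$;*

(b) *$r<0$, and $v$ is finite and constant on a nondegenerate closed interval in $(0,1)$.*

**Proof.** Choose $c>r$ with $v(q)>v(p)+c(q-p)$, taking $c<0$ if $r<0$. Repeated bisection gives intervals $[t_0,t_1]\subset[p,q]$ of arbitrarily small length $h$ such that $v(t_1)>v(t_0)+ch$. In particular, $v(t_1)$ is finite. Fix such an interval with $h$ so small that $q+h<1$ and

$$c\,\frac{1-t}{1-\tau}>r\qquad\text{for all }t,\tau\in[t_0,t_1+h].$$

Put $\ell(t)=v(t_1)-\delta+c(t-t_1)$. For all small $\delta>0$, we have $v(t_0)<\ell(t_0)$ and $\ell(t_1)<v(t_1)$.

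Case 1. $r\ge0$. Then $c>0$, and Lemma 2(ii) with $\tau=t_0$ gives (a).

Case 2. $r<0$, and $v(\tau)<v(t_1)$ for some $\tau\in(t_1,t_1+h]$. For small $\delta$ we have $v(\tau)<\ell(t_1)<\ell(t_0)$, and Lemma 2(ii) gives (a).

Case 3. $r<0$, and $v(s)>v(t_1)$ for some $s\in(t_1,t_1+h]$. Apply Lemma 2(ii) on $[t_1,s]$, with $\tau=t_1$ and a constant function strictly between $v(t_1)$ and $v(s)$. This gives $H(z^*)\ge0>r$.

In the remaining case, $r<0$ and $v$ is constant on $[t_1,t_1+h]$, which is (b). ∎

**Lemma 4.** *Assume that $A$ is bounded and that $v=\lambda\in\mathbb R$ on $[t_0,t_1]$, where $0<t_0<t_1<1$. Then for every $r<0$ there are $z\in[A,B]$ and $z^*\in T(z)$ with $H(z^*)>r$.*

**Proof.** Put $\mu=\inf_Bf$. In each case below, the conclusion follows by taking $\delta>0$ small.

Case 1. $\mu<\lambda$. Choose $b_0\in B$ with $f(b_0)<\lambda$. Since $A$ is bounded, $(1-\tau)a+\tau b_0\to b_0$ uniformly in $a\in A$ as $\tau\uparrow1$. Hence $v(\tau)<\lambda$ for some $\tau<1$. Lemma 2(ii), with $\ell(t_0)=\lambda+\delta$ and $\ell(t_1)=\lambda-\delta>v(\tau)$, gives

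$$H(z^*)\ge-\frac{2\delta}{(t_1-t_0)(1-\tau)}.$$

Case 2. There is $a\in A$ with $f>\lambda$ on $Z_{t_1}(a)$. Apply Lemma 1 with $x=a$, $\ell(t_0)=\lambda+\delta$ and $\ell(t_1)=\lambda$. Then $f(z)=\ell(t)>\lambda=v(t_0)$. Lemma 2(i) with $\tau=t_0$ gives $H(z^*)\ge-\delta/(t_1-t_0)$.

Case 3. $\mu\ge\lambda$, and for each $a\in A$ there is $y_a\in Z_{t_1}(a)$ with $f(y_a)\le\lambda$. Choose $x\in B$ with $f(x)<\mu+\delta$. Every $Z_t(x)$ lies in $B$. Hence Lemma 1 on $[0,1/2]$, with $\ell(0)=\mu+\delta$ and $\ell(1/2)=\mu-\delta$, gives $z\in B$ and $z^*\in T(z)$ such that $\langle z^*,b-z\rangle\ge-4\delta$ for all $b\in B$.

If $\langle z^*,y_a-z\rangle\le0$ for all $a\in A$, then $H(z^*)\ge-4\delta/(1-t_1)$ by Lemma 2(i).

Otherwise there is $a$ such that $\langle z^*,y-z\rangle>0$ for all $y$ near $y_a$. By (T2), these $y$ satisfy $f(y)\ge f(z)\ge\lambda\ge f(y_a)$. So $y_a\in(A,B)$ is a local minimizer of $f$. By (T1) and the minimax theorem, $0\in T(y_a)$, and $H(0)=0>r$. ∎

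As is usual for noncompact sets (see, for example, [9, Theorem 1.3]), we measure $f$ on $B$ by

$$\underline f(B)=\sup_U\ \inf_{B+U}f,$$

where $U$ runs over the neighborhoods of $0$.

**Theorem 2.** *Let $f$ be a continuous quasiconvex function on $X$, and let $T$ be admissible for $f$. In particular, one may take $T=\partial_Gf$ for a differentiable generator $G$ which satisfies the max formula. Let $A$ and $B$ be nonempty bounded convex sets, with $B$ sequentially complete. Then for every real number $r<\underline f(B)-\sup_Af$ there are $z\in(A,B)$ and $z^*\in T(z)$ such that*

$$\inf_{a\in A,\ b\in B}\langle z^*,b-a\rangle>r .$$

*If $r\ge0$, the boundedness of $A$ can be omitted.*

**Proof.** Put $\alpha=\sup_Af$ and $\beta=\underline f(B)$. Both are finite because $r<\beta-\alpha$. Fix $a_0\in A$ and $b_0\in B$.

Since $Z_t(a_0)\subset B+(1-t)(a_0-B)$ and $B$ is bounded, $\liminf_{t\uparrow1}v(t)\ge\beta$. Therefore $v(q)>v(0)+rq$ for some $q\in(0,1)$. Lemmas 3 and 4 now give the assertion with $[A,B]$ in place of $(A,B)$. Lemma 4, and with it the boundedness of $A$, is needed only if $r<0$.

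To obtain $z\in(A,B)$, choose $\delta>0$ with $r<\beta-\alpha-2\delta$. By continuity, there is $\eta\in(0,1)$ such that $x=(1-\eta)a_0+\eta b_0$ satisfies $f(x)<\alpha+\delta$. For $\rho\in(0,1)$, put

$$A_\rho=(1-\rho)x+\rho A,\qquad B_\rho=(1-\rho)x+\rho B.$$

Then $[A_\rho,B_\rho]\subset(A,B)$, and $\sup_{A_\rho}f\le\alpha+\delta$ by quasiconvexity.

Choose $U$ with $\inf_{B+U+U}f>\beta-\delta$. For $\rho$ close to $1$, we have $B_\rho\subset B+U$, hence $\underline f(B_\rho)\ge\beta-\delta$, and also $\rho r<\beta-\alpha-2\delta$. The first part, applied to $A_\rho$, $B_\rho$ and $\rho r$, gives $z\in(A,B)$ and $z^*\in T(z)$ with $\rho H(z^*)>\rho r$. ∎

**Remark 1.** We have $\underline f(B)=\inf_Bf$ if $f$ is uniformly continuous on some $B+U$. The same is true if $B$ is weakly compact, since $B$ is then strongly separated from every nonempty level set which it does not meet.

In general, $\underline f(B)$ cannot be replaced by $\inf_Bf$. Let $w$ be a functional of norm one on a Banach space which does not attain its norm. Let $A$ be the closed unit ball, let $B=\{x\mid\langle w,x\rangle=1,\ \|x\|\le2\}$, and put

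$$f(x)=\frac{\mathrm{dist}(x,A)}{\mathrm{dist}(x,A)+\max\{1-\langle w,x\rangle,0\}}.$$

This function is locally Lipschitz with values in $[0,1]$. It is quasiconvex, because for $0\le\lambda<1$ its level set is given by $(1-\lambda)\,\mathrm{dist}(x,A)\le\lambda(1-\langle w,x\rangle)$. Here $\inf_Bf-\sup_Af=1$, but $H\le0$ on $X^*$ since $\mathrm{dist}(A,B)=0$.

Quasiconvexity cannot be omitted from Theorem 2, even for smooth functions on a Hilbert space. We illustrate this with the shift construction of Kakutani [10].

**Example 2.** Let $S$ be the right shift on $\ell^2$ and $e_1$ the first unit vector. Let $\chi:\mathbb R\to\mathbb R$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. The map

$$V(x)=x-Sx-\chi(\|x\|^2)e_1$$

has no zero. Indeed, a zero would have all its coordinates equal, and $V(0)=-e_1$. Put $R=V/\|V\|$. Then $\langle x,R(x)\rangle\ge0$ for $\|x\|\ge1$, so $\langle x,R(x)\rangle\ge-1$ for all $x$. On $\ell^2\times\ell^2$, let

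$$F(x,y)=\langle y,R(x)\rangle,\qquad A=\{(x,-x)\mid\|x\|\le2\},\qquad B=\{(x,x)\mid\|x\|\le2\}.$$

The function $F$ is of class $C^\infty$, and $\sup_AF\le1$. Since $F(x,y)\ge-1-\|y-x\|$, we have $\underline F(B)\ge-1$. But $(0,-4R(x))\in B-A$, so $H(F'(x,y))\le-4$ at every point. The conclusion of Theorem 2 fails for $r=-3$.

## 4. Mean-value theorem for two compact convex sets

In this section, we turn the inequality into an equality for compact sets. For a $C^1$ function on $\mathbb R^n$, an equality at a point of $[A,B]$ follows from [4] and the intermediate value theorem. That argument is not available here, because $\partial_Gf$ need not be upper semicontinuous or locally bounded.

Throughout the section, $G$ is a differentiable generator of $f$ which satisfies the max formula, and $T=\partial_Gf$. We first remove the error from the inequality.

**Lemma 5.** *Let $A$ and $B$ be nonempty compact convex sets, and put $r=\min_Bf-\max_Af$. Then:*

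(i) *there are $z\in(A,B)$ and $z^*\in\partial_Gf(z)$ with $H(z^*)\le r$;*

(ii) *there are $z\in(A,B)$ and $z^*\in\partial_Gf(z)$ with $H(z^*)\ge r$.*

**Proof.** (i) Let $a_0$ maximize $f$ on $A$ and let $b_0$ minimize $f$ on $B$. The continuous function $\psi(t)=f(a_0+t(b_0-a_0))-rt$ satisfies $\psi(0)=\psi(1)$. If its lower right Dini derivative were positive throughout $(0,1)$, it would be strictly increasing. Hence $f^-(z;b_0-a_0)\le r$ at some $z=a_0+t(b_0-a_0)$ with $0<t<1$. By (2), every $z^*\in\partial_Gf(z)$ satisfies $H(z^*)\le r$.

(ii) By compactness, $m$ and $v$ are continuous, the extrema defining them are attained, and $v(1)-v(0)=r$. By (3), the points $y_a$ in Lemma 2(i) therefore exist under the weaker condition

$$z^*\in\partial_Gf(z),\qquad v(\tau)\le f(z). \tag{5}$$

We begin with two observations.

(A) Suppose that $v$ is affine with slope $c$ on a nondegenerate interval $[s_0,s_1]\subset(0,1)$, and that $m(\cdot,a)=v$ there for some $a\in A$. Let $z$ minimize $f$ on $Z_{s_0}(a)$. For $b\in B$ and small $\theta>0$,

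$$f(z+\theta(b-z))\ge m(s_0+\theta(1-s_0),a)=f(z)+c\,\theta(1-s_0).$$

The minimax theorem gives $z^*\in\partial_Gf(z)$ with $\langle z^*,b-z\rangle\ge c(1-s_0)$ for all $b\in B$. Lemma 2(i) and (5), with $\tau=s_0$, give $H(z^*)\ge c$.

(B) Suppose that $v=\lambda$ on a nondegenerate interval $[s_0,s_1]\subset(0,1)$. Choose $s\in(s_0,s_1)$ and $a\in A$ with $m(s,a)=\lambda$. The function $m(\cdot,a)$ is quasiconvex, since $f$ is quasiconvex and

$$(1-\theta)Z_t(a)+\theta Z_{t'}(a)=Z_{(1-\theta)t+\theta t'}(a)\qquad(0\le\theta\le1).$$

It is at most $\lambda$ on $[s_0,s_1]$, so it equals $\lambda$ on $[s_0,s]$ or on $[s,s_1]$. By (A), $H(z^*)\ge0$ for some $z\in(A,B)$ and $z^*\in\partial_Gf(z)$.

Case 1. $v$ is not affine on $[0,1]$. The continuous function $v(t)-rt$ is nonconstant and has equal values at $0$ and $1$. Hence $v(q)>v(p)+r(q-p)$ for some $0\le p<q<1$. The assertion follows from Lemma 3 and (B).

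Case 2. $v$ is affine and $r=0$. The assertion follows from (B).

Case 3. $v$ is affine and $r\ne0$. Choose $a\in A$ with $m(2/3,a)=v(2/3)$. If $m(\cdot,a)=v$ on $[1/3,2/3]$, we use (A). Otherwise $m(t_0,a)<v(t_0)$ for some $t_0\in[1/3,2/3)$. Put

$$\ell(t)=v(t)-\eta(1-t)=v(1)-(r+\eta)(1-t),$$

where $\eta\in(0,|r|/2)$ is so small that $m(t_0,a)<\ell(t_0)$. Lemma 1 on $[t_0,2/3]$ gives $t\in(1/3,2/3)$, $z\in Z_t(a)$ and $z^*\in\partial_Gf(z)$ with

$$f(z)=\ell(t),\qquad\langle z^*,b-z\rangle\ge(r+\eta)(1-t)\quad\text{for all }b\in B.$$

Define $\tau$ by $1-\tau=(1+\eta/r)(1-t)$. Then $0<\tau<1$, and $v(\tau)=v(1)-r(1-\tau)=f(z)$. By Lemma 2(i) and (5),

$$H(z^*)\ge\frac{(r+\eta)(1-t)}{1-\tau}=r. \qquad ∎$$

We also need uniform convergence of difference quotients. Quasiconvexity supplies it, as in the theorem of Crouzeix [6] that Gâteaux and Fréchet differentiability agree for quasiconvex functions on $\mathbb R^n$. By a *Baire subspace* we mean a linear subspace of $X$ which is a Baire space in the induced topology.

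**Lemma 6.** *Let $Y$ be a Baire subspace of $X$ and $z\in X$. Then $f'(z;\cdot)$ is continuous on $Y$, and the quotients $q_h(d)=(f(z+hd)-f(z))/h$ converge to $f'(z;d)$ as $h\downarrow0$, uniformly on compact subsets of $Y$.*

**Proof.** Put $\sigma=f'(z;\cdot)$. This function is finite and sublinear by the max formula. Fix $d\in Y$. We claim that $q_h(d')\to\sigma(d)$ as $h\downarrow0$ and $d'\to d$ in $Y$.

For $i\in I(z)$, the inequality $f\ge k_i\circ w_i$ gives $\liminf q_h(d')\ge k_i'(\langle w_i,z\rangle)\langle w_i,d\rangle$. Taking the supremum over $I(z)$, we get $\liminf q_h(d')\ge\sigma(d)$.

Now let $c>\sigma(d)$, and put

$$E_n=\{e\in Y\mid f(z+he)\le f(z)+ch\ \text{ for all }h\in(0,1/n]\}.$$

These sets increase with $n$, and they are closed in $Y$ and convex. Their union contains every $e\in Y$ with $\sigma(e)<c$. For $y\in Y$, we have $\sigma(d+y/j)<c$ for large $j$, so $Y=\bigcup_{n,j\ge1}j(E_n-d)$. Since $Y$ is a Baire space, some $E_n$ has an interior point $e$ relative to $Y$.

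For small $\varepsilon>0$, the point $d_1=d+\varepsilon(d-e)$ satisfies $\sigma(d_1)<c$, so $d_1\in E_N$ for some $N\ge n$. Then $d=(d_1+\varepsilon e)/(1+\varepsilon)$ is an interior point of $E_N$. Thus $\limsup q_h(d')\le c$, which proves the claim.

Letting $h\downarrow0$ first in the claim shows that $\sigma$ is continuous at $d$. A finite covering then gives uniform convergence on compact sets. ∎

We can now prove the mean-value theorem for two sets.

**Theorem 3.** *Let $f$ be a continuous quasiconvex function on $X$ with a differentiable generator $G$ which satisfies the max formula. Let $A$ and $B$ be nonempty compact convex sets such that $A\cup B$ lies in a Baire subspace of $X$. The last condition holds, in particular, if $X$ is a Banach or Fréchet space, or if $A\cup B$ spans a finite-dimensional subspace. Then there are $z\in(A,B)$ and $z^*\in\partial_Gf(z)$ such that*

$$\min_{b\in B}f(b)-\max_{a\in A}f(a)=\min_{b\in B}\langle z^*,b\rangle-\max_{a\in A}\langle z^*,a\rangle .$$

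**Proof.** Let $r$ be the left-hand side, and put $K=[A,B]$ and $K^\circ=(A,B)$. The set $K$ is compact. The function $H$ is finite and concave on $X^*$, so it is continuous on every line. Therefore

$$J(z)=\{H(z^*)\mid z^*\in\partial_Gf(z)\}$$

is an interval. We must show that $r\in J(z)$ for some $z\in K^\circ$. For $u,z\in X$, $\rho>0$ and $y\in K$, put

$$g(u,\rho)=\frac1\rho\Big(\min_{u+\rho B}f-\max_{u+\rho A}f\Big),\qquad\Gamma(z,y)=\min_{b\in B}f'(z;b-y)-\max_{a\in A}f'(z;a-y).$$

The function $g(\cdot,\rho)$ is continuous. By Lemma 6, $\Gamma(z,\cdot)$ is well defined and continuous on $K$, and for each fixed $z$,

$$g(z-\rho y,\rho)\to\Gamma(z,y)\quad\text{as }\rho\downarrow0,\text{ uniformly in }y\in K. \tag{6}$$

Moreover,

$$\Gamma(z,y)\in J(z)\qquad\text{for all }y\in K. \tag{7}$$

To see this, let $b_0$ and $a_0$ attain the extrema in $\Gamma(z,y)$. The minimax theorem gives $z_1^*\in\partial_Gf(z)$ with $\langle z_1^*,b-y\rangle\ge f'(z;b_0-y)$ for all $b\in B$. By (2), $H(z_1^*)\ge\Gamma(z,y)$. The max formula gives $z_2^*\in\partial_Gf(z)$ with $\langle z_2^*,a_0-y\rangle=f'(z;a_0-y)$. By (2), $H(z_2^*)\le\langle z_2^*,b_0-a_0\rangle\le\Gamma(z,y)$. Since $J(z)$ is an interval, (7) follows.

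Suppose that $r\notin J(z)$ for every $z\in K^\circ$. Then each of these intervals lies entirely above $r$ or entirely below $r$. We construct $(u_n,\rho_n)$, starting from $(u_0,\rho_0)=(0,1)$, such that

$$g(u_n,\rho_n)=r,\qquad0<\rho_{n+1}\le\rho_n/2,\qquad u_{n+1}+\rho_{n+1}K\subset u_n+\rho_nK^\circ\subset K^\circ. \tag{8}$$

Let $(u_n,\rho_n)$ be given, and put $z(y)=u_n+\rho_ny$. Lemma 5, applied to $u_n+\rho_nA$ and $u_n+\rho_nB$, gives $y_-,y_+\in K^\circ$ such that $J(z(y_-))$ lies below $r$ and $J(z(y_+))$ lies above $r$. By (6) and (7), there is $\rho\in(0,\rho_n/2]$ with

$$g(z(y_-)-\rho y_-,\rho)<r<g(z(y_+)-\rho y_+,\rho).$$

By continuity, $g(z(y)-\rho y,\rho)=r$ for some $y\in[y_-,y_+]\subset K^\circ$. Put $\rho_{n+1}=\rho$ and $u_{n+1}=z(y)-\rho y$. Then

$$u_{n+1}+\rho_{n+1}K=u_n+(\rho_n-\rho)y+\rho K\subset u_n+\rho_nK^\circ,$$

so (8) holds.

The nested compact sets $u_n+\rho_nK$ have a common point $z$, and $z\in K^\circ$. Write $z=u_n+\rho_ny_n$ with $y_n\in K$. Then $g(z-\rho_ny_n,\rho_n)=r$, so $\Gamma(z,y_n)\to r$ by (6). Since $\Gamma(z,K)$ is compact, it contains $r$. By (7), $r\in J(z)$, which is a contradiction. ∎

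**Remark 2.** For $A=\{x\}$ and $B=\{y\}$, Theorem 3 gives $f(y)-f(x)=\langle z^*,y-x\rangle$ in every locally convex space. By Proposition 1, it therefore contains Theorem 1. Example 1 shows that it is more general even for two points.

## 5. Necessity of the max formula

We say that $G$ has the *two-point property* if the conclusion of Theorem 1 holds. In this section, we characterize this property for generators whose supremum is attained everywhere, and we compare it with the max formula.

Attainment alone does not imply the two-point property. For example, generate $f(x)=|x|+x^2$ on $\mathbb R$ by the zero function and the tangent lines at the points $x\ne0$. Every $I(x)$ is nonempty, and every Q-subgradient is $0$ or has absolute value greater than $1$. But $f$ has chords of slope $1/2$.

We call $f$ *one-sidedly strictly differentiable along lines* if, for all $z,d\in X$, the quotient

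$$\frac{f(z+td)-f(z+sd)}{t-s}\qquad(0\le s<t)$$

has a finite limit as $(s,t)\to(0,0)$. Convex functions, differences of convex functions and $C^1$ functions have this property.

**Theorem 4.** *Let $f$ be a continuous quasiconvex function on $X$ with a differentiable generator $G$, and assume that $I(z)\ne\emptyset$ for all $z\in X$.*

(i) *$G$ has the two-point property if and only if, for all $x\ne y$, the following set is an interval:*

$$D(x,y)=\{\langle z^*,y-x\rangle\mid z\in(x,y),\ z^*\in\partial_Gf(z)\}.$$

(ii) *If $X$ is a Banach space and $f$ is one-sidedly strictly differentiable along lines, then the following are equivalent:*

- (a) *$G$ satisfies the max formula;*
- (b) *the conclusion of Theorem 3 holds for all nonempty compact convex sets $A$ and $B$;*
- (c) *$G$ has the two-point property.*

**Proof.** For $x,d\in X$ with $d\ne0$, put $\psi(t)=f(x+td)$ and $P(t)=\{\langle z^*,d\rangle\mid z^*\in\partial_Gf(x+td)\}$. Each $P(t)$ is nonempty. By (2), every $p\in P(t)$ satisfies

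$$\limsup_{s\uparrow t}\frac{\psi(t)-\psi(s)}{t-s}\le p\le\liminf_{s\downarrow t}\frac{\psi(s)-\psi(t)}{s-t}. \tag{9}$$

(i) Let $d=y-x$. The slopes of the chords of $\psi$ over subintervals of $(0,1)$ form an interval $L$. By (9), $D(x,y)\subset\mathrm{cl}\,L$. The two-point property gives $L\subset D(x,y)$, and then $D(x,y)$ is an interval.

Conversely, the proof of Lemma 5(i) uses only (2) and the nonemptiness of $\partial_Gf$. Applied to $\{x\}$ and $\{y\}$ in both orders, it shows that $D(x,y)$ has an element at most $f(y)-f(x)$ and an element at least $f(y)-f(x)$. If $D(x,y)$ is an interval, it contains $f(y)-f(x)$.

(ii) Theorem 3 shows that (a) implies (b), and (c) is a special case of (b). Assume (c), and fix $x\in X$ and $d\ne0$. The one-sided derivatives of $\psi$ at $0$ are finite, and $P(0)\subset[\psi'_-(0),\psi'_+(0)]$ by (9).

Suppose that $\sup P(0)<\psi'_+(0)$, and choose numbers with

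$$\psi'_-(0)\le\sup P(0)<\gamma_1<\gamma<\gamma_2<\psi'_+(0).$$

By the assumption on $f$, there is $\varepsilon>0$ such that all chords of $\psi$ in $[-\varepsilon,0]$ have slope less than $\gamma_1$, and all chords in $[0,\varepsilon]$ have slope greater than $\gamma_2$. By (9) and the choice of $\gamma$, we have $\gamma\notin P(t)$ for $|t|<\varepsilon$.

On the other hand, the slope of $\psi$ over $[s-\varepsilon,s]$ is less than $\gamma$ for $s=0$ and greater than $\gamma$ for $s=\varepsilon$. So it equals $\gamma$ for some $s\in(0,\varepsilon)$. This contradicts (c).

Hence $f'(x;d)=\sup\{\langle z^*,d\rangle\mid z^*\in\partial_Gf(x)\}$, and this number is finite for every $d$. By the uniform boundedness principle and the Banach–Alaoglu theorem, $\partial_Gf(x)$ is weak$^*$-compact. The supremum is thus attained, and (a) holds. ∎
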